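# Risk-Averse Multi-Distribution Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning, one model must serve $k$ agents, each with its own data distribution. When the agents care about expected loss, a class of dimension $d$ can be learned from $\widetilde\Theta((d+k)/\varepsilon^2)$ samples, far fewer than the $dk/\varepsilon^2$ needed to study every agent separately. We determine what remains of this saving when the agents are risk-averse. For a common monotone Lipschitz risk measure, the sample complexity is $\widetilde\Theta((d+k)/\varepsilon^2)$ if the measure is quasi-convex under mixing, and $\widetilde\Theta(dk/\varepsilon^2)$ otherwise. Among optimized certainty equivalents (OCEs), only the mean and the entropic risk keep the additive rate. For agents with different OCEs, we characterize the sample complexity through the number of distinguishable OCE thresholds. In particular, one CVaR agent among risk-neutral agents gives $\widetilde\Theta((k+d\min\{k,1/\varepsilon\})/\varepsilon^2)$. Our algorithm freezes the thresholds and dualizes only the convex problem that remains. Our lower bounds show that the resulting enumeration has an unavoidable cost in samples.

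## 1 Introduction

A shared model is often required to work well for each of several hospitals, regions or demographic groups. Multi-distribution learning formalizes this requirement. A learner samples on demand from $k$ distributions and minimizes the largest of the $k$ expected losses. In such applications, however, an agent may care more about rare large losses than about its average loss. We ask whether the benefit of collaboration survives when expectations are replaced by risk measures.

**Multi-Distribution Learning.** Blum et al. [3] introduced the realizable problem, and multiplicative weights gave sharper bounds [4, 19]. Haghtalab et al. [9] obtained the additive agnostic rate for finite classes. The case of VC classes, posed in [1], was settled by Peng [20] and Zhang et al. [23]. These agnostic algorithms return a random mixture of hypotheses. Returning a single member of the class needs $\Omega(dk/\varepsilon^2)$ samples [23], and derandomization is computationally hard in general [13]. More recently, Hanashiro et al. [10] showed that fast rates under bounded label noise need not extend to several distributions. All of these results concern expected loss.

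**Risk-Averse Learning.** OCEs [2] include the conditional value-at-risk (CVaR) [21], mean-variance and the entropic risk. Generalization for a single distribution is well studied [8, 14, 16]. Applying uniform convergence to each agent gives $\widetilde O(dk/\varepsilon^2)$ samples for our problem. We know of no better upper bound, and of no lower bound beyond the risk-neutral one.

The difficulty is that randomization itself creates risk. At level $1/2$, the constant loss $1/2$ and a Bernoulli$(1/4)$ loss both have CVaR $1/2$, while their even mixture has CVaR $5/8$. Averaging iterates, the last step of the risk-neutral algorithms, is therefore unsafe.

**Contributions.** We close the gap between $d+k$ and $dk$.

- We prove a dichotomy for agents who share a risk measure (Theorem 3.9). Every OCE other than the mean and the entropic risk falls on the multiplicative side.
- We characterize the sample complexity for arbitrary collections of OCEs (Theorem 3.10). A fixed number $m$ of CVaR agents among risk-neutral ones multiplies the $d$ term by $\min\{k,\varepsilon^{-m}\}$. For mean-variance agents the factor is $\min\{k,\varepsilon^{-m/2}\}$.
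- We give an algorithm that solves $\nu$ convex multi-distribution problems with $\widetilde O((k+\nu d)/\varepsilon^2)$ samples in total (Proposition 3.5). Solving them one at a time at the risk-neutral rate would cost $\nu(k+d)/\varepsilon^2$.

Our starting point is the work of Lee et al. [15] on risk-constrained reinforcement learning. They apply OCEs to the occupancy measure, move the OCE thresholds out of the constraints, and observe that Lagrangian duality is exact once the thresholds are fixed. Related reformulations appear in [5, 12]. We transfer this partial duality from occupancy measures to mixtures of hypotheses. Lee et al. study convergence to stationary points, and do not consider several data sources or their sample complexity.

## 2 Background

**Notation.** Throughout, $k\ge2$, $d\ge1$ and $[k]=\{1,\dots,k\}$. Let $\mathcal P$ be the set of probability laws on $[0,1]$, with the Wasserstein distance $W(P,Q)=\int_0^1|F_P-F_Q|\le1$. Convexity in $\mathcal P$ always refers to mixing laws. Since $W$ comes from a norm, it is jointly convex, and the distance $W(\cdot,C)$ to a nonempty convex set is convex and 1-Lipschitz. A tilde hides factors polylogarithmic in the parameters.

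### 2.1 Risk Measures

We call $\rho:\mathcal P\to[0,1]$ *admissible* if $\rho(\delta_0)=0$, $\rho(\delta_1)=1$, $\rho$ is monotone under first-order stochastic dominance, and $\rho$ is $L$-Lipschitz for $W$. Necessarily $L\ge1$. It is *quasi-convex* if every sublevel set $\{\rho\le\tau\}$ is convex.

**Optimized Certainty Equivalents.** Let $g:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $g(0)=0$ and $g(u)\ge u$. Its OCE is

$$\rho(P)=\min_{t\in\mathbb R}R(P,t),\qquad R(P,t)=t+\mathbb E_{Y\sim P}\,g(Y-t).$$

We call $t$ the *threshold*. The convex function $R(P,\cdot)$ is nonincreasing for $t\le0$ and nondecreasing for $t\ge1$, so it has a minimizer in $[0,1]$. An OCE is concave in $P$ and satisfies $\rho(\delta_y)=y$. It is admissible, with $L$ the Lipschitz constant of $g$ on $[-1,1]$. Table 1 lists the main examples.

### 2.2 Risk-Averse Formulation

Let $\mathcal H$ be a countable class and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. The pair has *dimension at most $d$* if, for each $u$, the sets $\{z:\ell(h,z)>u\}$, $h\in\mathcal H$, have VC dimension at most $d$. This holds if the losses have pseudo-dimension at most $d$, or if $|\mathcal H|\le2^d$. Countability only serves to avoid measurability issues.

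Agent $i$ has an unknown distribution $D_i$, a known admissible risk measure $\rho_i$, and a known budget $c_i\in\mathbb R$. A *mixture* $\pi$ is a finitely supported distribution on $\mathcal H$. Let $P_i^\pi$ be the law of $\ell(h,z)$ for independent $h\sim\pi$ and $z\sim D_i$. This is the loss that the agent experiences, and its law is linear in $\pi$.

**Problem (Risk-Averse Multi-Distribution Learning).** Sampling adaptively from $D_1,\dots,D_k$, find a mixture $\hat\pi$ with

$$\Phi(\hat\pi)\le\inf_\pi\Phi(\pi)+\varepsilon,\qquad \Phi(\pi)=\max_{i\in[k]}\big(\rho_i(P_i^\pi)-c_i\big).\tag{1}$$

The *sample complexity* $\mathfrak n=\mathfrak n(\rho_1,\dots,\rho_k;d,\varepsilon)$ is the least $T$ with the following property. For all budgets and every $(\mathcal H,\ell)$ of dimension at most $d$, some learner never draws more than $T$ samples and achieves (1) with probability at least $9/10$, whatever the distributions. Taking every $\rho_i$ to be the mean and every $c_i=0$ gives the usual problem.

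**Table 1.** Sample complexity times $\varepsilon^2$, up to logarithms. In the last column $m$ is fixed and the other agents are risk-neutral. The first row is the known rate [9, 20, 23].

| Risk measure | $g(u)$ on $[-1,1]$ | Used by all $k$ agents | Used by $m$ agents |
|---|---|---|---|
| Mean | $u$ | $k+d$ | $k+d$ |
| Entropic, $\theta>0$ | $(e^{\theta u}-1)/\theta$ | $k+d$ | $k+d$ |
| Mean-variance | $u+u^2/2$ | $kd$ | $k+d\min\{k,\varepsilon^{-m/2}\}$ |
| CVaR, $0<\beta<1$ | $u_+/\beta$ | $kd$ | $k+d\min\{k,\varepsilon^{-m}\}$ |

## 3 Main Results

### 3.1 Reformulation at Fixed Thresholds

For OCE agents, moving the thresholds outside as in [5, 15] gives

$$\inf_\pi\Phi(\pi)=\inf_{t\in[0,1]^k}\ \inf_\pi\ \max_{i\in[k]}\big(R_i(P_i^\pi,t_i)-c_i\big).$$

At fixed $t$ every term is linear in $\pi$, so multipliers and averaging can be used safely. Solutions belonging to different thresholds cannot in general be averaged. The next definitions count how many convex problems must be kept apart.

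**Definition 3.1 (Convex Cover Number).** Let $K_\rho(\varepsilon)$ be the least $K$, possibly infinite, such that for every $\tau\ge0$ some union of at most $K$ nonempty convex sets contains $\{\rho\le\tau\}$ and is contained in $\{\rho\le\tau+\varepsilon\}$.

**Definition 3.2 (Threshold Number).** For an OCE, consider the compact intervals
$$\mathcal T_\varepsilon(P)=\{t\in[0,1]:R(P,t)\le\rho(P)+\varepsilon\}.$$
Let $N_\rho(\varepsilon)$ be the largest number of laws that have the same risk and pairwise disjoint intervals $\mathcal T_\varepsilon(P)$.

**Lemma 3.3.** *Every OCE satisfies $K_\rho(\varepsilon)\le N_\rho(\varepsilon)\le1+1/\varepsilon$.*

See Appendix A.1 for the proof.

### 3.2 Algorithm and Analysis

A *cell* is a tuple $C=(C_1,\dots,C_k)$ of nonempty convex subsets of $\mathcal P$. Its *violations* are the convex functions $V_i(\pi)=W(P_i^\pi,C_i)$. The cell is *feasible* if some mixture has $V_i(\pi)=0$ for all $i$. For OCEs, each frozen threshold vector gives a cell.

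Algorithm 1 processes $\nu$ cells together. Each cell keeps multipliers $w_i$ and minimizes an empirical version of its Lagrangian $\sum_iw_iV_i(\pi)$. Agents with large multipliers supply more training data. The tests that update the multipliers follow a fixed schedule, so all cells can share their samples.

Given an accuracy $\eta\in(0,1)$ and a failure probability $\delta$, let $J=2^S$ be the least power of two with $3(S\log_2(2k)+1)\le\eta J$. Put $\gamma=1/(7J)$ and $a=\lceil\frac12\ln(8Jk\nu/\delta)\rceil$. Let $n_0$ be the least positive integer with

$$n_0\gamma^2\ge\max\{32\ln(2en_0),\ 2\ln(4dk/\delta)\}.\tag{2}$$

Thus $J=\widetilde O(1/\eta)$ and $n_0=\widetilde O(1/\eta^2)$.

Each agent has $2d$ training *blocks* of $n_0$ independent samples. A block is drawn only when some cell first needs it. A *window* is a set of rounds $\{(q-1)2^s+1,\dots,q2^s\}\subseteq[J]$, for integers $q\ge1$ and $s\ge0$. The windows form a binary tree with $2J-1$ nodes.

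> **Algorithm 1. Multiplier Doubling with Shared Tests**
>
> Run the following for all cells in parallel, each starting from $w=(1,\dots,1)$.
>
> For $j=1,\dots,J$:
>
> 1. **Fit.** Let $\widehat P_i^\pi$ be the loss law of $\pi$ when $D_i$ is replaced by the empirical distribution of agent $i$'s first $b_i=\lceil dw_i/k\rceil$ blocks. Choose $\pi_j$ to minimize $\sum_iw_iW(\widehat P_i^\pi,C_i)$ up to an additive $\gamma k$.
> 2. **Test.** Go through the windows $I$ ending at $j$, from shortest to longest. Let $\pi_I$ be the average of the iterates in $I$. For each agent $i$:
>    - Take $a|I|^2$ fresh samples from $D_i$, the same for all cells. Pair each with an independent $h\sim\pi_I$, and let $\widetilde P$ be the empirical law of the losses.
>    - If $W(\widetilde P,C_i)>2/|I|$ and no window inside $I$ has been flagged for $i$ in this cell, *flag* $I$ for $i$ and double $w_i$.
> 3. **Discard** the cell if $\sum_iw_i>2k$.
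>
> Each surviving cell returns $\pi_{[J]}$.

Doubling the weights of violated constraints is a classical device [6], and reusing training samples across rounds is central to [23]. Here the violations are nonnegative and have a small weighted sum. This keeps the total multiplier mass, and hence the training data, within a constant factor of its initial value.

The first step of the analysis shows that no hypothesis can overfit many blocks. For a block $B$ of agent $i$, let $e_B(h)$ be the $W$-distance between $P_i^h$ and the empirical loss law of $h$ on $B$.

**Lemma 3.4.** *Let $\gamma>0$ and $n_0$ satisfy (2). With probability at least $1-\delta/2$, every $h\in\mathcal H$ and every set $\mathcal B$ of $d$ distinct blocks, possibly from different agents, satisfy $\sum_{B\in\mathcal B}e_B(h)\le d\gamma$.*

**Proposition 3.5.** *Algorithm 1 draws at most*
$$n_0(k+2d\nu)+2aJ^2k=\widetilde O\big((k+d\nu)/\eta^2\big)$$
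*samples. With probability at least $1-\delta$, every feasible cell survives, and every surviving cell returns a mixture with $\max_iV_i\le\eta$.*

Bisection on the optimal value then gives the general upper bound.

**Theorem 3.6.** *For admissible $L$-Lipschitz risk measures, (1) can be achieved with probability at least $1-\delta$ using*
$$\widetilde O\Big(\frac{L^2}{\varepsilon^2}\Big(k+d\min\Big\{k,\ \prod_{i=1}^kK_{\rho_i}(\varepsilon/3)\Big\}\Big)\Big)\quad\text{samples.}$$

These three statements are proved in Appendices A.2–A.4.

### 3.3 Lower Bound

The hard instances divide the hypotheses into $r$ types. Some risk-averse agents force the learner to commit to one type. Only one type contains a good hypothesis, and each type has to be examined using a different agent's data.

**Definition 3.7 (Guards).** A set $G\subset[k]$ of agents *guards $r$ types* at accuracy $\varepsilon$ if there are budgets $c_i$ and laws $Q_{ij}$, for $i\in G$ and $j\in[r]$, with two properties:

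1. $\rho_i(Q_{ij})\le c_i$ for all $i\in G$ and $j\in[r]$.
2. If a probability vector $q$ satisfies $\rho_i(\sum_jq_jQ_{ij})\le c_i+\varepsilon$ for all $i\in G$, then $\max_jq_j>1/2$.

The empty set guards one type.

**Proposition 3.8.** *Let $0<p<p+2\Delta<1$, and suppose that every agent satisfies*
$$\rho_i(\mathrm{Ber}(p+\Delta))>\rho_i(\mathrm{Ber}(p))+\varepsilon.\tag{3}$$
*Let $\kappa$ be the larger of the two $\chi^2$-divergences between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p+2\Delta)$. If $G$ guards $r\le k-|G|$ types at accuracy $\varepsilon$, then*
$$\mathfrak n=\Omega\Big(\frac{k+rd}{\kappa\log k}\Big).$$
*The factor $\log k$ can be dropped when $d\ge2\log_2k$. Each budget in the hard instances is either a guard's budget or $\rho_i(\mathrm{Ber}(p))$.*

The proof, in Appendix A.5, uses $|\mathcal H|\le2^d$. It also applies to learners that only compete with the best single hypothesis.

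### 3.4 Sample Complexity

**Theorem 3.9 (Dichotomy).** *Let all agents use the same admissible $\rho$. There is $\varepsilon_0>0$, depending only on $\rho$, such that for all $d$, $k$ and $\varepsilon\le\varepsilon_0$,*
$$\mathfrak n=\begin{cases}\widetilde\Theta\big((d+k)/\varepsilon^2\big)&\text{if }\rho\text{ is quasi-convex},\\[2pt] \widetilde\Theta\big(dk/\varepsilon^2\big)&\text{otherwise}.\end{cases}$$
*The constants depend only on $\rho$, and the lower bounds hold with all budgets zero. An OCE is quasi-convex if and only if it equals the mean or an entropic risk on $\mathcal P$.*

**Theorem 3.10 (Different OCEs).** *Let $\rho_1,\dots,\rho_k$ be OCEs whose functions $g_i$ are $L$-Lipschitz on $[-1,1]$. Put $\Gamma(\varepsilon)=\min\{k,\prod_iN_{\rho_i}(\varepsilon)\}$. For $\varepsilon\le1/16$,*
$$\widetilde\Omega\Big(\frac{k+d\,\Gamma(3\varepsilon\lceil\log_2k\rceil)}{L\varepsilon^2}\Big)\ \le\ \mathfrak n\ \le\ \widetilde O\Big(\frac{L^2\big(k+d\,\Gamma(\varepsilon/3)\big)}{\varepsilon^2}\Big).$$

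Appendices A.6 and A.7 contain the proofs.

## 4 Examples

We compute the threshold numbers behind Table 1.

**Mean and Entropic Risk.** For the mean, every threshold is optimal. For the entropic risk $\theta^{-1}\ln\mathbb Ee^{\theta Y}$, the optimal threshold equals the risk. In both cases, laws of equal risk share an optimal threshold, so $N_\rho\equiv1$.

**Mean-Variance.** Here $\rho=\mathbb EY+\frac12\mathrm{Var}\,Y$ and $R(P,t)=\rho(P)+\frac12(t-\mathbb EY)^2$ on $[0,1]$. Thus $\mathcal T_\varepsilon(P)$ consists of the thresholds within $\sqrt{2\varepsilon}$ of the mean. For $\sigma\in[0,0.4]$, take the uniform law on the two points $\frac12-\frac{\sigma^2}2\pm\sigma$. These laws all have risk $1/2$, and their means fill $[0.42,0.5]$. Hence $N_\rho(\varepsilon)=\Theta(\varepsilon^{-1/2})$.

**CVaR.** For $x\in[0,1/2)$, let $P_x=(1-\frac\beta2)\delta_x+\frac\beta2\delta_{1-x}$. The function $R(P_x,\cdot)$ has slope $1-1/\beta$ to the left of $x$, slope at least $1/2$ to its right, and value $1/2$ at $x$. So these laws have equal risk, and
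$$\mathcal T_\varepsilon(P_x)\subseteq\Big[x-\frac{\beta\varepsilon}{1-\beta},\ x+2\varepsilon\Big].$$
With Lemma 3.3, this gives $N_\rho(\varepsilon)=\Theta(1/\varepsilon)$ for fixed $\beta$.

The last column of Table 1 now follows from Theorem 3.10. In particular, one CVaR agent forces $\widetilde\Omega(dk/\varepsilon^2)$ samples once $\varepsilon\le1/k$. With $\lceil\log_2k\rceil$ CVaR agents, the same holds once $\varepsilon\log k$ is below a constant depending on $\beta$.

## 5 Conclusion

The additive sample complexity of multi-distribution learning depends on the agents tolerating randomization. For a common risk measure, it holds exactly when mixing two acceptable loss laws gives an acceptable law. For OCEs, the learner pays about $d/\varepsilon^2$ samples for each distinguishable threshold vector, up to $k$ of them, and pays $k/\varepsilon^2$ only once.

**Limitations.** The dependence on $L$ and the logarithmic factors are not optimized. The two sides of Theorem 3.10 evaluate $\Gamma$ at accuracies that differ by a factor $O(\log k)$, which can matter when the number of risk-averse agents grows slowly with $k$. We bound samples and make no claim about running time. The lower bounds use finite decision sets, and do not address convex problems in which the decisions themselves can be averaged.

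## A Proofs of the Theoretical Results

### A.1 Proof of Lemma 3.3

Since $g$ is nondecreasing, $R(P,\cdot)$ has slope at most 1. If $t^*\in[0,1]$ is optimal for $P$, then $\mathcal T_\varepsilon(P)\supseteq[t^*,\min\{t^*+\varepsilon,1\}]$. Laws with disjoint intervals therefore have optimal thresholds more than $\varepsilon$ apart. This gives $N:=N_\rho(\varepsilon)\le1+1/\varepsilon$.

For $\tau>1$, the single set $\mathcal P$ is a cover. Fix $\tau\in[0,1]$ and consider the intervals $\mathcal T_\varepsilon(P)$ with $\rho(P)=\tau$.

Any finite subfamily is hit by $N$ points. Indeed, repeatedly select the leftmost right endpoint of an interval not yet hit. The selected intervals are disjoint, so there are at most $N$ of them. The tuples in $[0,1]^N$ that hit a given interval form a closed set. By compactness, one tuple $(t_1,\dots,t_N)$ hits the whole family.

The sets $\{P:R(P,t_j)\le\tau+\varepsilon\}$ are convex and lie in $\{\rho\le\tau+\varepsilon\}$. Suppose $\rho(P)\le\tau$. By continuity, some mixture $P'$ of $P$ and $\delta_1$ has risk exactly $\tau$. Then $R(P,t_j)\le R(P',t_j)\le\tau+\varepsilon$ for some $j$. So the nonempty sets among these form the required cover. ∎

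### A.2 Proof of Lemma 3.4

We use symmetrization and three standard facts [18].

- *Sauer's lemma.* A class of VC dimension at most $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points.
- *Massart's lemma.* For independent uniform signs $\xi$ and $M$ vectors of norm at most $A$, we have $\mathbb E\max_v\langle\xi,v\rangle\le A\sqrt{2\ln M}$.
- *McDiarmid's inequality.* A function of $n$ independent variables with differences bounded by $c$ exceeds its mean by $x$ with probability at most $e^{-2x^2/(nc^2)}$.

Regard all $2dk$ blocks as drawn in advance. Fix $\mathcal B$ and let $Z=\sup_h\sum_{B\in\mathcal B}e_B(h)$. Write $f_{h,u}(z)=\mathbf 1\{\ell(h,z)>u\}$. Expressing absolute values through signs gives

$$Z\le\frac1{n_0}\int_0^1\ \sup_{h,\ \sigma\in\{\pm1\}^{\mathcal B}}\ \sum_{B\in\mathcal B}\sum_{z\in B}\sigma_B\big(f_{h,u}(z)-\mathbb Ef_{h,u}(z)\big)\,du.$$

For fixed $u$ and fixed samples, the vectors $(\sigma_Bf_{h,u}(z))_{B,z}$ take at most $2^d(en_0)^d$ values, each of norm at most $\sqrt{dn_0}$. Symmetrization needs only independence of the samples. Together with Massart's lemma and (2), it yields

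$$\mathbb EZ\le\frac2{n_0}\sqrt{dn_0}\sqrt{2d\ln(2en_0)}\le\frac{d\gamma}2.$$

Changing one of the $dn_0$ samples changes $Z$ by at most $1/n_0$. Hence
$$\Pr(Z>d\gamma)\le e^{-dn_0\gamma^2/2}\le\big(\delta/(4dk)\big)^d.$$
There are at most $(2dk)^d$ choices of $\mathcal B$, so the total failure probability is at most $(\delta/2)^d\le\delta/2$. ∎

### A.3 Proof of Proposition 3.5

**Number of samples.** Whenever a cell fits, $\sum_iw_i\le2k$. Thus $b_i\le2d$ and $\sum_i(b_i-1)\le2d$. Multipliers never decrease, so a cell uses at most $2d$ blocks beyond the first block of each agent. Training therefore takes at most $n_0(k+2d\nu)$ samples. The shared tests take $k\sum_{s=0}^S(J/2^s)\,a4^s\le2aJ^2k$ samples.

**The good event.** The test samples for $I$ are independent of $\pi_I$. The DKW inequality [17] says that an empirical distribution function on $n$ samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$. So each test satisfies

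$$\big|W(\widetilde P,C_i)-V_i(\pi_I)\big|\le1/|I|\tag{4}$$

except with probability $2e^{-2a}$. There are fewer than $2Jk\nu$ tests. With probability at least $1-\delta$, both (4) for all tests and the conclusion of Lemma 3.4 hold. The rest of the proof is deterministic on this event.

**Accuracy of the fit.** Fix $h$. Fewer than $d$ blocks have $e_B(h)>\gamma$, since otherwise $d$ of them would contradict Lemma 3.4. Extending these blocks to a set of size $d$ gives $\sum_B(e_B(h)-\gamma)_+\le d\gamma$, where the sum runs over all blocks.

Let $B_{i1},B_{i2},\dots$ be the blocks of agent $i$. By convexity of $W$ and the bound $w_i/b_i\le k/d$,

$$\sum_iw_iW(\widehat P_i^h,P_i^h)\le\sum_i\frac{w_i}{b_i}\sum_{q\le b_i}e_{B_{iq}}(h)\le\gamma\sum_iw_i+\frac kd\,d\gamma\le3\gamma k.$$

This holds simultaneously for all multiplier vectors that the algorithm can use, and it extends to mixtures by convexity. Thus the empirical and true Lagrangians differ by at most $3\gamma k$ at every $\pi$. In a feasible cell the true minimum is zero. Writing $w^{(j)}$ for the multipliers used in round $j$, we obtain

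$$\sum_iw_i^{(j)}V_i(\pi_j)\le7\gamma k=k/J.\tag{5}$$

**Feasible cells survive.** Suppose $I$ is flagged for $i$. By convexity and (4),
$$\sum_{j\in I}V_i(\pi_j)\ge|I|\,V_i(\pi_I)>1.$$
No proper subwindow of $I$ was flagged for $i$, so $w_i$ was constant from the start of $I$ until this flag. Doubling it therefore adds less than $\sum_{j\in I}w_i^{(j)}V_i(\pi_j)$.

The windows flagged for one agent are never nested, so they are disjoint. Summing over all flags raised through round $j$ and using (5) gives $\sum_iw_i\le k+jk/J\le2k$ after that round. By induction on $j$, a feasible cell is never discarded.

**Surviving cells are accurate.** Take any surviving cell, feasible or not, and an agent $i$ with $F$ flags. Since $2^F=w_i\le2k$, we have $F\le\log_2(2k)$.

Call a window *clean* if neither it nor any subwindow is flagged for $i$. A clean window passed its test, so (4) gives $|I|V_i(\pi_I)\le3$. Windows of length one are clean because $W\le1$.

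The windows that are not clean are the flagged ones and their ancestors. There are at most $FS$ of them, and they form an ancestor-closed set of internal nodes of the binary tree. The maximal clean windows therefore partition $[J]$ into at most $FS+1$ parts. Convexity over this partition gives
$$V_i(\pi_{[J]})\le\frac{3(FS+1)}J\le\eta.\qquad∎$$

### A.4 Proof of Theorem 3.6

Let $\nu=\prod_iK_{\rho_i}(\varepsilon/3)$.

Suppose $\nu>k$. Draw $d$ blocks from each agent, with $\gamma=\varepsilon/(3L)$ in (2). Lemma 3.4 and convexity give $W(\widehat P_i^\pi,P_i^\pi)\le\gamma$ for all $i$ and $\pi$. The empirical version of $\Phi$ is then uniformly within $\varepsilon/3$ of $\Phi$. Any $\varepsilon/3$-minimizer of it satisfies (1), at a cost of $\widetilde O(L^2dk/\varepsilon^2)$ samples.

Suppose $\nu\le k$. Shift all budgets equally so that $\min_ic_i=0$, which gives $\Phi\in[0,1]$. Given $\tau\in[0,1]$, cover each set $\{\rho_i\le\tau+c_i\}$ as in Definition 3.1, with slack $\varepsilon/3$. Choosing one covering set per agent gives at most $\nu$ cells. Run Algorithm 1 on them with $\eta=\varepsilon/(3L)$. By Proposition 3.5, with high probability:

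- if a cell survives, its mixture has $\Phi\le\tau+\varepsilon/3+L\eta=\tau+2\varepsilon/3$;
- if none survives, no cell is feasible, and so $\inf\Phi\ge\tau$.

Bisection from $[0,1]$ thus maintains an interval $[\tau_-,\tau_+]$ with $\inf\Phi\ge\tau_-$, together with a mixture satisfying $\Phi\le\tau_++2\varepsilon/3$. After $\lceil\log_2(3/\varepsilon)\rceil$ steps, this mixture satisfies (1). Use fresh samples at each step and divide $\delta$ equally among the steps. ∎

### A.5 Proof of Proposition 3.8

Fix a successful learner that never draws more than $T$ samples. We use the second-moment method [11] in a form that allows adaptive sampling. Planting one good hypothesis among many independent ones is also the approach of the lower bound for deterministic learners in [23].

**Lemma A.1.** *Let $\mathbb P_0$ be the law of the run on a fixed null instance. For each of $r$ distinct agents $j$, let $\mathbb P_j$ be its law on a possibly random instance that differs from the null only at agent $j$. Suppose that the first $b$ samples of agent $j$ have $\chi^2$-divergence at most $1/4$ from their null law. Let $E_j$ be events determined by the output, with $\mathbb P_j(E_j)\ge9/10$ and $\frac1r\sum_j\mathbb P_0(E_j)\le\frac12$. Then $T\ge r(b+1)/7$.*

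*Proof.* Let $A_j$ be the event that $E_j$ occurs or the learner requests more than $b$ samples from agent $j$. It is determined by the first $b$ samples of that agent, the other agents' sample streams, and the learner's randomness. The likelihood ratio of these variables has second moment at most $5/4$ under the null. By Cauchy–Schwarz,
$$0.81\le\mathbb P_j(A_j)^2\le\tfrac54\mathbb P_0(A_j).$$
At most $T/(b+1)$ agents are sampled more than $b$ times. Averaging over $j$ gives $0.648\le\frac12+\frac T{r(b+1)}$. ∎

In all instances below, $\mathcal Z=[0,1]^{\mathcal H}$ and $\ell(h,z)=z_h$, and the coordinates of $z$ are independent. Unless specified otherwise, every coordinate is $\mathrm{Ber}(p)$ and $c_i=\rho_i(\mathrm{Ber}(p))$. Every alternative instance contains a hypothesis with $\Phi\le0$, so success requires $\Phi(\hat\pi)\le\varepsilon$. By (3) and monotonicity, an agent with the default budget and a Bernoulli loss must then have mean loss below $p+\Delta$.

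**The $k$ term.** Let $\mathcal H=\{0,1\}$, and use the default instance as the null. The events $\{\hat\pi(0)<1/2\}$ and $\{\hat\pi(1)<1/2\}$ are disjoint. Choose $h$ so that $E=\{\hat\pi(h)<1/2\}$ has null probability at most $1/2$.

In alternative $j$, coordinate $h$ of agent $j$ is $\mathrm{Ber}(p+2\Delta)$. Success then implies $E$. With $b=\lfloor\ln(5/4)/\kappa\rfloor$, the divergence of $b$ samples is at most $(1+\kappa)^b-1\le1/4$. Lemma A.1 gives $T=\Omega(k/\kappa)$.

**The $d$ term.** Let $\mathcal H=[2^d]$. Under the null, all coordinates of agent 1 are $\mathrm{Ber}(p+2\Delta)$. In alternative $s$, its coordinate $s$ is $\mathrm{Ber}(p)$ instead. Success implies $E_s=\{\hat\pi(s)>1/2\}$.

These events are disjoint, so one of them has null probability at most $2^{-d}$. Cauchy–Schwarz, applied to the first $T$ samples of agent 1, gives $0.81\le(1+\kappa)^T2^{-d}$. Hence $T=\Omega(d/\kappa)$.

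These two bounds prove the proposition when $r=1$. They also prove it when $d<2\log_2k$, because then $rd\le2k\log_2k$.

**The $rd$ term.** Assume $r\ge2$ and $d\ge2\log_2k$. Put $M=2^{\lfloor d/2\rfloor}$ and $\mathcal H=[r]\times[M]$, so that $|\mathcal H|\le2^d$. The hypothesis $(j,s)$ has type $j$. Number the agents so that $1,\dots,r$ lie outside $G$. The null instance is as follows.

- A guard $i\in G$ has its budget from Definition 3.7, and its coordinate $(j,s)$ has law $Q_{ij}$.
- For agent $j\in[r]$, the coordinates of type $j$ are $\mathrm{Ber}(p+2\Delta)$.

In alternative $(j,s)$, coordinate $(j,s)$ of agent $j$ becomes $\mathrm{Ber}(p)$. This hypothesis then meets every budget.

Let $q$ be the distribution of types under $\hat\pi$. On success, the guards force $q_{j'}>1/2$ for some $j'$. If $j'\ne j$, agent $j'$ has mean loss $p+2\Delta q_{j'}>p+\Delta$, contradicting success. Thus success implies $E_j=\{q_j>1/2\}$. These events are disjoint, so their average null probability is at most $1/r\le1/2$.

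Let $\mathbb P_j$ use alternative $(j,s)$ with $s$ uniform in $[M]$. The likelihood ratio of $b$ samples of agent $j$ is $M^{-1}\sum_s\Lambda_s$, where $\Lambda_s$ depends only on coordinate $(j,s)$. Under the null, the $\Lambda_s$ are independent, with mean 1 and second moment at most $(1+\kappa)^b$. The $\chi^2$-divergence is therefore at most $((1+\kappa)^b-1)/M$. This is at most $1/4$ for $b=\lfloor\ln(1+M/4)/\kappa\rfloor$. Lemma A.1 gives
$$T\ge\frac{r\ln(1+M/4)}{7\kappa}=\Omega(rd/\kappa).\qquad∎$$

### A.6 Proof of Theorem 3.9

Both upper bounds follow from Theorem 3.6, since $K_\rho\equiv1$ for quasi-convex $\rho$.

**Choice of $p$.** The function $\varphi(p)=\rho(\mathrm{Ber}(p))$ is nondecreasing and Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$. Given $0\le\tau_1<\tau_2\le1$, it is nonconstant on the open interval $\varphi^{-1}((\tau_1,\tau_2))$. By absolute continuity, this interval contains a point $p$ with $\varphi'(p)>0$. For small $\varepsilon$, condition (3) holds with $\Delta=2\varepsilon/\varphi'(p)$, and $\kappa=O(\varepsilon^2)$. Proposition 3.8 with $G=\emptyset$ gives $\mathfrak n=\widetilde\Omega((d+k)/\varepsilon^2)$ for every admissible $\rho$.

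**Guards when $\rho$ is not quasi-convex.** There is a segment $Q_s=(1-s)Q_0+sQ_1$ and a point $s^*\in(0,1)$ with
$$\tau_1:=\max\{\rho(Q_0),\rho(Q_1)\}<\rho(Q_{s^*})=:\tau_2.$$
Choose $p$ as above for this pair, and put $\tau=\varphi(p)$. Shrink the segment to the closure of the component of $\{s:\rho(Q_s)>\tau\}$ containing $s^*$, and reparametrize it by $[0,1]$. Now $\rho(Q_0)=\rho(Q_1)=\tau$, while $\rho(Q_s)>\tau$ on $(0,1)$. Assume that
$$\varepsilon<\min_{1/16\le s\le15/16}\rho(Q_s)-\tau.$$

Let $r=2^v$ be the largest power of two not exceeding $k/2$. Index $r$ guards and $r$ types by $\mathbb F_2^v$, and set $Q_{ij}=Q_{\langle i,j\rangle}$ and $c_i=\tau$.

Suppose that $q$ gives every guard risk at most $\tau+\varepsilon$, and draw $X,X'$ independently from $q$. For each guard, $s_i=\Pr(\langle i,X\rangle=1)$ lies outside $[1/16,15/16]$. Hence
$$\Pr(\langle i,X\rangle\ne\langle i,X'\rangle)=2s_i(1-s_i)\le1/8.$$
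Two distinct types disagree on exactly half of the guards. Averaging over $i$ gives $\Pr(X\ne X')\le1/4$, and so $\max_jq_j\ge\sum_jq_j^2\ge3/4$.

These agents therefore guard $r>k/4$ types, and Proposition 3.8 gives $\mathfrak n=\widetilde\Omega(dk/\varepsilon^2)$. In both lower bounds all budgets equal $\varphi(p)$. Subtracting this common value does not change (1).

**Quasi-convex OCEs.** The mean and the entropic risks have half-spaces as sublevel sets. The converse is close to known characterizations of shortfall and entropic risk [2, 7, 22]. We prove it directly, since our laws are confined to $[0,1]$ and $g$ may be nonsmooth.

Let $\rho$ be a quasi-convex OCE and fix $\tau\in(0,1)$. If $\rho(P)=\rho(Q)=\tau$, their midpoint has risk at most $\tau$. Any optimal threshold for the midpoint is then optimal for both. Pairwise intersecting compact intervals have a common point, so one $t\in[0,1]$ is optimal for every law of risk $\tau$.

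Define $f(y)=t+g(y-t)-\tau$ on $[0,1]$. Every law of risk $\tau$ has $\mathbb Ef=0$. In particular $f(\tau)=0$. Also $f(y)\ge y-\tau$.

Take $0<x<\tau<y<1$ at which $f$ is differentiable. Some law $\alpha\delta_x+(1-\alpha)\delta_y$ with $0<\alpha<1$ has risk $\tau$. Its value and its first-order condition at $t$ give
$$\alpha f(x)+(1-\alpha)f(y)=0,\qquad\alpha(f'(x)-1)+(1-\alpha)(f'(y)-1)=0.$$
Since $f(y)>0$, we have $f(x)<0$, and $(f'-1)/f$ takes the same value at $x$ and $y$. Hence $f'=1+\theta f$ almost everywhere, for a constant $\theta$. As $f$ is Lipschitz and $f(\tau)=0$,
$$f(y)=\big(e^{\theta(y-\tau)}-1\big)/\theta,$$
read as $y-\tau$ when $\theta=0$. Convexity forces $\theta\ge0$.

We next show that $\theta$ does not depend on $\tau$. On $(-t,1-t)$ we have $g''/g'=\theta$. If $\theta>0$, the identity $f(t)=t-\tau$ forces $t=\tau\in(0,1)$. In that case $(-t,1-t)$ meets the corresponding interval of every other level, and all the parameters agree. Otherwise they are all zero.

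The equation $\mathbb Ef=0$ now shows that $\rho$ equals the entropic risk with parameter $\theta$, or the mean, wherever $0<\rho<1$. If $\rho(P)=1$, mixing $P$ with $\delta_0$ passes through every level in $(0,1)$. By monotonicity, the entropic risk or mean of $P$ is also 1. If $\rho(P)=0$, mix with $\delta_1$ instead. ∎

### A.7 Proof of Theorem 3.10

The upper bound follows from Theorem 3.6 and Lemma 3.3.

For the lower bound, put $p=1/(4L)$ and $\Delta=2\varepsilon$. Then $p+2\Delta\le1/2$ and $\kappa\le8\Delta^2/p=128L\varepsilon^2$. Each function $\varphi_i(x)=\rho_i(\mathrm{Ber}(x))$ is concave, with $\varphi_i(p)\le1/4$ and $\varphi_i(1)=1$. Therefore
$$\varphi_i(p+\Delta)-\varphi_i(p)\ge\Delta\,\frac{1-\varphi_i(p)}{1-p}\ge\frac32\varepsilon,$$
which verifies (3).

Let $m=\lceil\log_2k\rceil$, $\varepsilon'=3m\varepsilon$ and $N_i=N_{\rho_i}(\varepsilon')$. Let $G$ consist of the $m$ agents with the largest $N_i$. Either all of them have $N_i\ge2$, or all the other agents have $N_i=1$. In both cases $\prod_{i\in G}N_i\ge\Gamma(\varepsilon')$. Since $k-m\ge k/3$,
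$$r:=\min\Big\{k-m,\ \prod_{i\in G}N_i\Big\}\ge\Gamma(\varepsilon')/3.$$

For $i\in G$, take laws $P_{i1},\dots,P_{iN_i}$ from Definition 3.2 at accuracy $\varepsilon'$, and let $c_i$ be their common risk. Assign to each type $j\in[r]$ a distinct tuple $(x_i(j))_{i\in G}\in\prod_{i\in G}[N_i]$. Set $Q_{ij}=P_{i,x_i(j)}$.

Let $q$ be a distribution on types, and let $\mu_i$ be the law of $x_i(j)$ under $q$. Each $t\in[0,1]$ belongs to at most one of the intervals $\mathcal T_{\varepsilon'}(P_{ix})$. Thus
$$\rho_i\Big(\sum_jq_jQ_{ij}\Big)=\min_{t\in[0,1]}\sum_x\mu_i(x)R_i(P_{ix},t)\ \ge\ c_i+\varepsilon'\big(1-\max_x\mu_i(x)\big).$$

If the left side is at most $c_i+\varepsilon$ for every $i\in G$, each $\mu_i$ has an atom of mass at least $1-1/(3m)$. By a union bound, one tuple has $q$-mass at least $2/3$. So $G$ guards $r$ types at accuracy $\varepsilon$, and Proposition 3.8 completes the proof. ∎
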